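# The Price of Decentralization in Dynamic Optimization Flow Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We ask how much of the optimal value of a discounted flow control problem is lost when each source knows only its own utility and talks, once per time slot, only to the links on its route. We assume bounded route lengths, boundedly many sources per link, bounded rates, and concave utilities of bounded slope, with no lower bound on their curvature. Let $\alpha$ be the discount factor and $T=1/(1-\alpha)$. When backlog is penalized heavily, the worst-case loss per link of the best decentralized policy grows like $\sqrt{\log T}$. More generally, suppose that buffers have size $B\le1$, backlog costs about $\beta$ per unit, and overflow is unprofitable. Up to an additive constant, the loss is then of order $\sqrt{\min\{\log T,\ \log(2+\beta T)+B^{-2}\}}$. The lower bound allows messages of any size. It rests on an isoperimetric inequality of Naor and Young in the Heisenberg group.**

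## I. Introduction

Optimization based flow control treats a network as a distributed device for maximizing the total utility of its sources [2], [3]. Imer and Başar [1] replaced this static objective by a dynamic one, the discounted sum of utility less a penalty on backlog. For heavy penalties, their solution empties all buffers in one step and then holds the rates at the static optimum. This requires a central controller. They therefore suggest a decentralized algorithm, close to REM [4], whose limit (if it has one) is that optimum.

A discounted criterion, however, charges for the way to the limit, and a source needs time to learn about distant competitors. So we ask: how close to the optimal discounted value can a decentralized policy come? In particular, does the loss per link stay bounded as the horizon $T=1/(1-\alpha)$ grows?

As far as we know, earlier work does not decide this. Several distributed methods have error $O(1/t)$ after $t$ steps [5], [6], [7], and such errors add up to $O(\log T)$. In a more restrictive model, where users only respond to posted prices, algorithms with feasible iterates and regret $O(\sqrt T)$ [8] and $O(\log T)$ [9] are known. Lower bounds for local algorithms [10], [11] and for fixed-point iterations [12] use an instance designed for one prescribed accuracy or number of rounds. An error of $1/t$ that lasts for $t$ rounds costs only a constant. To force an unbounded loss, a single instance must be hard on many time scales at once.

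We show that for networks of bounded degree and utilities of bounded slope, the worst-case loss per link under heavy penalties is of order $\sqrt{\log T}$. We also determine how far lighter penalties reduce it, as a function of the buffer size, provided lost traffic is charged for.

The upper bound is assembled from known ideas: the primal-dual map of [7], a variant of the accelerated iteration of Boţ and Nguyen [13], and a queue-based method in the spirit of Yu and Neely [6]. The main contribution is the matching lower bound. It superposes random imbalances of demand on all scales, an idea familiar from optimal matching [15], [16]. We place the network on the Heisenberg group, where a theorem of Naor and Young [14] guarantees that a central controller can absorb all these imbalances together.

Section II states the problem. Sections III and IV prove the upper and lower bounds, Section V discusses their implications, and Section VI concludes.

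## II. The Decentralized Control Problem

A network has $L$ links with capacities $c_l$, and $S$ sources. Source $s$ uses a nonempty set $\mathcal L_s$ of links, and $R$ is the $0$–$1$ routing matrix. Each route has at most $d$ links and each link carries at most $d$ sources. Hence $S\le dL$ and $\|R\|\le d$.

After subtracting minimum rates and choosing units, the rates lie in $\mathcal X=\prod_s[0,M_s]$ with $M_s\le1$. A utility $U_s$ is *admissible* if it is continuously differentiable, increasing and strictly concave, with $U_s'\le1$. Write $U(x)=\sum_sU_s(x_s)$. Let $x^*$ maximize $U$ over $\mathcal X$ subject to $Rx\le c$, and put $U^*=U(x^*)$.

Every buffer has size $B\in(0,1]$. As in [1], we assume $B\le c_l$, so one silent slot empties all buffers. With $y(t)=Rx(t)$, the backlogs obey

$$b_l(t+1)=[b_l(t)+y_l(t)-c_l]_0^B ,$$

where the brackets denote projection onto $[0,B]$. Let $o_l=(b_l+y_l-c_l-B)^+$ be the overflow and $i_l=(c_l-b_l-y_l)^+$ the idle capacity. Then

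$$y_l(t)-c_l=b_l(t+1)-b_l(t)+o_l(t)-i_l(t).\tag{1}$$

For $0<\alpha<1$, the criterion is

$$J=\sum_{t\ge0}\alpha^t\Big[U(x(t))-\sum_l\omega_l(t)\Big],\qquad \omega_l(t)=P_l(b_l(t+1))+\kappa\,o_l(t).$$

The penalties satisfy $\beta b\le P_l(b)\le2\beta b$ on $[0,B]$; an example is $\beta(b+b^2)$. Since a full buffer incurs no further penalty, some condition is needed to make overflow unprofitable. We assume throughout one of the following.

* **(H)** $\kappa=0$ and $\beta B\ge2d$. This is the criterion of [1] with a heavy penalty.
* **(C)** $\kappa=1$ and $\beta>0$ is arbitrary. Here lost traffic is charged for.

In both cases

$$\omega_l(t)\ge\tfrac\beta2\,b_l(t+1)+o_l(t).\tag{2}$$

Under (H) this holds because $o_l(t)\le d$, and $o_l(t)>0$ forces $b_l(t+1)=B$.

In a *decentralized policy*, everything except the utilities is public, including a random seed. In each slot, every source chooses its rate and sends an arbitrary message to each of its links. Every link then observes these rates and messages and its own buffer, and sends an arbitrary reply to each of its sources. Call two sources adjacent if they share a link. Induction on $t$ gives:

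* **(Loc)** The rate $x_s(t)$ depends on the utilities only through those of the sources within $t$ steps of $s$.

Let $J^*$ be the supremum of $J$ over all rate sequences. The *price of decentralization* is

$$\Pi_d(\alpha,\beta,B)=\sup_{\text{networks}}\ \inf_{\pi}\ \sup_{(U_s)}\ \frac{J^*-\mathbb E J_\pi}{L}.$$

Here a network includes its penalties and initial backlogs, $\pi$ ranges over decentralized policies, and the utilities are admissible. We shall compare $\Pi_d$ with

$$\Phi=\sqrt{\min\{\log(2+T),\ \log(2+\beta T)+B^{-2}\}},\qquad T=\frac1{1-\alpha}.$$

Note that $\Phi\ge1$. We will often use the identity

$$\sum_{t\ge0}\alpha^tv_t=(1-\alpha)\sum_{n\ge0}\alpha^n\sum_{t\le n}v_t\tag{3}$$

for bounded sequences. It shows that an upper bound on all partial sums also bounds the discounted sum.

For $x\in\mathcal X$ and $y=Rx$, let $\theta_l=(1-c_l/y_l)^+$, with $\theta_l=0$ if $y_l=0$. Define the *trimmed* rates by

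$$\operatorname{trim}(x)_s=x_s\Big(1-\sum_{l\in\mathcal L_s}\theta_l\Big)^+ .$$

**Lemma 2.1 (Trimming):** *The vector $\bar x=\operatorname{trim}(x)$ satisfies $R\bar x\le c$ and $U(\bar x)\ge U(x)-\sum_l(y_l-c_l)^+$.*

*Proof:* We have $(R\bar x)_l\le(1-\theta_l)y_l\le c_l$. Also $\sum_s(x_s-\bar x_s)\le\sum_l\theta_ly_l=\sum_l(y_l-c_l)^+$, and $U_s'\le1$. □

**Lemma 2.2 (Centralized value):** *We have $J^*\le U^*T+L$. If $b(0)=0$, then $J^*\ge U^*T$.*

*Proof:* The constant rates $x^*$ give the second claim. For the first, let

$$\Lambda(x,p)=U(x)-p\cdot(Rx-c).$$

Lemma 2.1 gives $\max_{x\in\mathcal X}\min_{p\in[0,1]^L}\Lambda\le U^*$. By the minimax theorem, some $\lambda\in[0,1]^L$ satisfies $U(x)\le U^*+\lambda\cdot(Rx-c)$ on $\mathcal X$. By (1) and (2), the reward in slot $t$ is at most $U^*+\lambda\cdot(b(t+1)-b(t))$. Now apply (3). □

## III. Two Policies and Their Loss

The first policy never queues. It runs a negotiation in the messages and transmits a trimmed version of the current proposal.

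For $z=(x,p)\in\mathbb R^{S+L}$, define $F(z)=(\hat x,\hat p)$ as in [7] by

$$\hat x_s=\arg\max_{0\le w\le M_s}\{U_s(w)-w(R^{\top}p)_s-d(w-x_s)^2\},$$

$$\hat p_l=\Big[p_l+\tfrac1{2d}\big((R(2\hat x-x))_l-c_l\big)\Big]_0^1 .$$

Following [17], in the next two lemmas we use the inner product and norm given by the matrix

$$\begin{pmatrix}2dI&-R^{\top}\\-R&2dI\end{pmatrix},$$

whose eigenvalues lie in $[d,3d]$. In this norm, the set $\mathcal Z=\mathcal X\times[0,1]^L$ has diameter at most $D=\sqrt{3d(S+L)}$.

**Lemma 3.1 (Residual):** *The map $F$ is nonexpansive and has a fixed point $z^*\in\mathcal Z$. For every $z$,*

$$0\le U^*-U(\operatorname{trim}(\hat x))\le D\|z-F(z)\|.$$

*Proof:* Let $z'=(x',p')\in\mathcal Z$. The optimality conditions for $\hat x$ and $\hat p$ give

$$\Lambda(x',\hat p)-\Lambda(\hat x,\hat p)\le\big(2d(x-\hat x)-R^{\top}(p-\hat p)\big)\cdot(\hat x-x'),$$

$$\Lambda(\hat x,\hat p)-\Lambda(\hat x,p')\le\big(2d(p-\hat p)-R(x-\hat x)\big)\cdot(\hat p-p').$$

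Their sum is

$$\Lambda(x',\hat p)-\Lambda(\hat x,p')\le\langle z-F(z),F(z)-z'\rangle.\tag{4}$$

Apply (4) to $z_1$ with $z'=F(z_2)$, and to $z_2$ with $z'=F(z_1)$. On adding, the left sides cancel, and

$$\|F(z_1)-F(z_2)\|^2\le\langle z_1-z_2,F(z_1)-F(z_2)\rangle.$$

Thus $F$ is nonexpansive. It maps into $\mathcal Z$, so Brouwer's theorem gives $z^*$.

Finally, in (4) take $x'=x^*$, and let $p'$ be the indicator of the links overloaded by $\hat x$. Then $\Lambda(x^*,\hat p)\ge U^*$, while $\Lambda(\hat x,p')\le U(\operatorname{trim}(\hat x))\le U^*$ by Lemma 2.1. □

**Policy A.** Start from $z^1=a^1=0$. For $k\ge1$, put $G^k=z^k-F(z^k)$ and

$$a^{k+1}=a^k-\tfrac14G^k,\qquad z^{k+1}=\frac{kF(z^k)+2a^{k+1}}{k+2}.$$

Write $z^k=(x^k,p^k)$ and $F(z^k)=(\hat x^k,\hat p^k)$. Transmit $x(0)=0$, and $x(k)=\operatorname{trim}(\hat x^k)$ for $k\ge1$.

This policy is decentralized. In slot $k-1$, source $s$ sends $x_s^k$ and $\hat x_s^k$, and link $l$ replies with $p_l^{k+1}$ and $\theta_l$. Each party needs only the sums of the numbers that it receives.

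Boţ and Nguyen [13, Prop. 3.3] proved $\sum k\|G^k\|^2<\infty$ for a closely related iteration. We give a short proof for ours, with an explicit constant.

**Lemma 3.2 (Square summability):** *Under Policy A, $\omega_l(t)=0$ for all $l$ and $t$, and*

$$\sum_{t\ge1}t\,\big(U^*-U(x(t))\big)^2\le72\,d^2(S+L)^2 .$$

*Proof:* Slot $0$ empties the buffers, and trimmed rates keep them empty. Nonexpansiveness of $F$ gives

$$\langle G^{k+1}-G^k,z^{k+1}-z^k\rangle\ge\tfrac12\|G^{k+1}-G^k\|^2,\qquad \langle G^k,z^k-z^*\rangle\ge\tfrac12\|G^k\|^2.\tag{5}$$

The step can be written in two ways:

$$z^{k+1}-z^k=-G^k+\frac2k(a^{k+1}-z^{k+1})=\frac{-(k+\frac12)G^k+2(a^k-z^k)}{k+2}.$$

In the first inequality of (5), pair $G^{k+1}$ with the first form and $G^k$ with the second. The terms $\langle G^{k+1},G^k\rangle$ cancel, leaving

$$\frac{H_{k+1}}{2k}\le\frac{H_k}{2(k+2)},\qquad H_k:=(k-1)\|G^k\|^2+4\langle G^k,z^k-a^k\rangle.$$

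Since $H_1=0$, every $H_k$ is nonpositive. With the second inequality of (5), this gives $\langle G^k,a^k-z^*\rangle\ge\frac{k+1}4\|G^k\|^2$. Therefore

$$\|a^{k+1}-z^*\|^2\le\|a^k-z^*\|^2-\tfrac k8\|G^k\|^2 .$$

So $\sum k\|G^k\|^2\le8D^2$, and Lemma 3.1 bounds the sum in the statement by $8D^4$. □

The second policy lets the buffers absorb its mistakes. The price of a link is proportional to the backlog that it would have if the last rates were repeated. Norms are now Euclidean.

**Policy B.** Let $\gamma=8d^2/B$ and $\eta=\gamma d^2$. Transmit $x(0)=0$. For $t\ge1$, put $\hat b(t)=(b(t)+y(t-1)-c)^+$ and

$$x_s(t)=\arg\max_{0\le w\le M_s}\Big\{U_s(w)-\gamma w\,(R^{\top}\hat b(t))_s-\frac\eta2\big(w-x_s(t-1)\big)^2\Big\}.$$

**Lemma 3.3 (Buffering):** *Under Policy B no buffer overflows, and for every $n$,*

$$\sum_{t=1}^n\big(U^*-U(x(t))\big)\le4d^4S/B .$$

*Proof:* We run the policy with unlimited buffers and show that the backlogs never exceed $B$. Fix a link $l$. Put $g(t)=y_l(t)-c_l$ and

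$$\Psi(t)=b_l(t+1)+h(g(t)),\qquad h(g)=\sum_{j\ge1}(g-j/\eta)^+\le\frac\eta2(g^+)^2 .$$

Then $\Psi(0)=0$. For $t\ge1$ there are two cases.

Suppose $\hat b_l(t)<2/\gamma$. Since $U_s'\le1$, no rate increases by more than $1/\eta$ in one slot, so $g(t)\le g(t-1)+1/\gamma$. Hence both $g(t)$ and $b_l(t+1)$ are at most $3/\gamma$, and $\Psi(t)\le(3+\frac92d^2)/\gamma\le B$.

Suppose $\hat b_l(t)\ge2/\gamma$. Every source on $l$ faces a price of at least $2$, so $x_s(t)\le(x_s(t-1)-1/\eta)^+$. Hence $g(t)^+\le(g(t-1)-1/\eta)^+$, and

$$\Psi(t)\le b_l(t)+g(t)^++h(g(t))\le b_l(t)+h(g(t-1))=\Psi(t-1).$$

By induction, $b_l(t+1)\le\Psi(t)\le B$ for all $t$.

Next, let $\psi(x)=\frac\gamma2\|(b(t)+Rx-c)^+\|^2$. This convex function has an $\eta$-Lipschitz gradient, which equals $\gamma R^{\top}\hat b(t)$ at $x(t-1)$. So $\psi$ lies above its linearization at $x(t-1)$, and exceeds it by at most $\frac\eta2\|x-x(t-1)\|^2$. Since the function maximized by $x(t)$ is $\eta$-strongly concave,

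$$U^*-U(x(t))\le\psi(x^*)-\psi(x(t))+\frac\eta2\big(\|x^*-x(t-1)\|^2-\|x^*-x(t)\|^2\big).$$

Here $\psi(x^*)\le\frac\gamma2\|b(t)\|^2$ and $\psi(x(t))=\frac\gamma2\|b(t+1)\|^2$. As $b(1)=0$ and $x(0)=0$, the sum over $t$ telescopes to at most $\eta S/2=4d^4S/B$. □

**Theorem 3.1:** *Under (H) or (C), $\Pi_d(\alpha,\beta,B)\le C_d\Phi$, where $C_d$ depends only on $d$.*

*Proof:* By Lemma 2.2, it suffices to bound $U^*T-J_\pi$. For $n\ge1$, splitting the sum at $n+T$ gives $\sum_{t\ge n}\alpha^{2t}/t\le2+\log(1+T/n)$. By Lemma 3.2 and the Cauchy–Schwarz inequality, the rates of Policy A satisfy

$$\sum_{t\ge n}\alpha^t\big(U^*-U(x(t))\big)\le9d(S+L)\sqrt{2+\log(1+T/n)}.\tag{6}$$

A silent slot loses at most $S$. Taking $n=1$, we see that Policy A loses $O_d(L\sqrt{\log(2+T)})$.

Alternatively, let $n=\lceil1/\beta\rceil$. Use Policy B before slot $n$, while running the negotiation of Policy A in the messages. Stay silent in slot $n$, and use the rates of Policy A afterwards. The two silent slots lose at most $2S$. By Lemma 3.3 and (3), slots $1,\dots,n-1$ lose at most $4d^4S/B$ in utility, and their penalties are at most $2\beta BL(n-1)\le2L$. By (6), the total loss is

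$$O_d\Big(L\big(B^{-1}+\sqrt{\log(2+\beta T)}\big)\Big).$$

Choose whichever policy has the smaller bound. □

## IV. A Network That Is Hard on All Time Scales

The discrete Heisenberg group is $\mathbb H=\mathbb Z^2\times\mathbb Z^2\times\mathbb Z$ with the product

$$(u,v,j)(u',v',j')=(u+u',\,v+v',\,j+j'+u\cdot v').$$

Its Cayley graph joins each element to its right multiples by the eight generators $(\pm e_i,0,0)$ and $(0,\pm e_i,0)$, $i=1,2$. The sign $\chi(u,v,j)=(-1)^{u_1+u_2+v_1+v_2}$ differs at the two ends of every edge.

Let $\zeta=(0,0,1)$. For a finite set $\Omega\subset\mathbb H$, let $\partial\Omega$ be the set of edges with exactly one end in $\Omega$, and put

$$m_j(\Omega)=\sum_{g\in\mathbb H}|1_\Omega(g)-1_\Omega(g\zeta^j)|.$$

We use the following result.

**Theorem (Naor and Young [14, Theorem 3]):** *There is an absolute constant $A\ge1$ such that every finite $\Omega\subset\mathbb H$ satisfies*

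$$\sum_{j\ge1}\frac{m_j(\Omega)^2}{j^2}\le A^2|\partial\Omega|^2 .\tag{7}$$

For an integer $r\ge1$, let $Q_r=\{(u,v,j):\|u\|_\infty\le r,\ \|v\|_\infty\le r,\ |j|\le r^2\}$. The generators lie in $Q_1$. Directly from the definitions, for positive integers $r,r',m$,

$$Q_rQ_{r'}\subset Q_{r+r'},\qquad Q_r^{-1}\subset Q_{2r},\qquad|Q_{mr}|\le m^6|Q_r|.$$

*The network.* Fix $K\ge1$ and put $n=2^K$. The links are the elements of $V=Q_{8n}$. Each has capacity $9/2$ and an initially empty buffer. Every edge $e$ with at least one end in $V$ is a *transit source*, whose route consists of its ends in $V$. Every link $l$ also has a *local source* that uses only $l$, and we denote its rate by $w_l$. All rates lie in $[0,1]$. Thus routes have at most two links, and each link carries nine sources.

*The imbalances.* Put $\nu=72^{-6}$ and $\sigma_0=1/(52A)$. Choose amplitudes $\sigma_1,\dots,\sigma_K\ge0$ with

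$$\sum_{k=1}^K\sigma_k^2\le\sigma_0^2.\tag{8}$$

Let $r_k=2^k$ and $h_k=36r_k^2$. Let $\Gamma_k\subset Q_n$ be a maximal set for which the boxes $gQ_{3r_k}$, $g\in\Gamma_k$, are disjoint. By maximality, the boxes $gQ_{9r_k}$ cover $Q_n$. Hence

$$|\Gamma_k|\,|Q_{r_k}|\ge9^{-6}|Q_n|\ge\nu L.\tag{9}$$

Take independent uniform signs $Z_{k,g}\in\{-1,1\}$ and define

$$\xi=\sum_{k=1}^K\frac{\sigma_k}{r_k}\sum_{g\in\Gamma_k}Z_{k,g}\Big(1_{gQ_{r_k}}-1_{gQ_{r_k}\zeta^{h_k}}\Big).$$

Each sign creates a surplus in one box and an equal deficit in a shifted copy. The copy $gQ_{r_k}\zeta^{h_k}$ lies in $gQ_{7r_k}\subset V$ and is disjoint from $gQ_{5r_k}$. Also $|\xi|\le\sum_k2\sigma_k/r_k\le1/4$. We write $\xi(\Omega)=\sum_{l\in\Omega}\xi(l)$.

*The utilities.* A transit source $e$ has utility $\frac12|\mathcal L_e|x_e$. The local source at $l$ has utility $\min(w_l,\tau_l)$, where

$$\tau_l=\tfrac12-\chi(l)\xi(l).$$

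These utilities are piecewise linear. We replace them by admissible ones in the proof of Theorem 4.1.

**Lemma 4.1 (Central feasibility):** *For every choice of signs and every $x\in\mathcal X$,*

$$U^*-U(x)=\frac12\sum_l\big(c_l-y_l+|w_l-\tau_l|\big).\tag{10}$$

*Proof:* Since $\min(w,\tau)=\frac12(w+\tau-|w-\tau|)$, we have

$$U(x)=\frac12\sum_l(y_l+\tau_l-|w_l-\tau_l|).$$

It therefore suffices to find rates with $y=c$ and $w=\tau$. Writing $x_e=\frac12+f_e$, we need

$$|f_e|\le\tfrac12,\qquad\chi(l)\sum_{e\ni l}f_e=\xi(l)\quad(l\in V).$$

Orient each edge away from its end with $\chi=1$, and merge all vertices outside $V$ into one. We are then asking for a flow with supplies $\xi$ and edge capacities $\frac12$ in both directions. We have $\xi(V)=0$. By the max-flow min-cut theorem, the flow exists if $|\xi(\Omega)|\le\frac12|\partial\Omega|$ for every $\Omega\subset V$.

Fix $\Omega$ and abbreviate $m_j=m_j(\Omega)$. For each $k$ the boxes $gQ_{r_k}$ are disjoint, so

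$$|\xi(\Omega)|\le\sum_k\frac{\sigma_k}{r_k}m_{h_k}\le6\sigma_0\Big(\sum_k\frac{m_{h_k}^2}{h_k}\Big)^{1/2}.$$

The triangle inequality gives $m_h\le m_j+m_{j+h}$. Squaring and averaging over $h\le j<2h$, we obtain

$$\frac{m_h^2}h\le\frac2{h^2}\sum_{j=h}^{3h-1}m_j^2\le18\sum_{j=h}^{3h-1}\frac{m_j^2}{j^2}.$$

The ranges $[h_k,3h_k)$ are disjoint. By (7), $|\xi(\Omega)|\le6\sqrt{18}\,\sigma_0A|\partial\Omega|\le\frac12|\partial\Omega|$. □

The point of the construction is that (8) restricts only the sum of the *squares* of the amplitudes. A decentralized policy will pay for each amplitude separately. Define the *mismatch* at link $l$ by

$$\rho_l=\sum_{e\ni l}\big(x_e-\tfrac12\big)-\chi(l)\xi(l)=y_l-c_l-(w_l-\tau_l).$$

Expectations below are over the signs and the seed of the policy.

**Lemma 4.2 (Persistent mismatch):** *For every decentralized policy, every $k$, and every $I\subset\{0,\dots,r_k-1\}$,*

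$$\mathbb E\sum_l\Big|\sum_{t\in I}\rho_l(t)\Big|\ge\nu L\,\sigma_k\frac{|I|}{r_k}.$$

*Proof:* Write $r=r_k$. Fix $g\in\Gamma_k$ and put $\Omega=gQ_{3r}$. In the following sum, the edges inside $\Omega$ cancel:

$$\sum_{l\in\Omega}\chi(l)\rho_l(t)=\sum_{e\in\partial\Omega}\pm\big(x_e(t)-\tfrac12\big)-\xi(\Omega).$$

The signs $\pm$ here are deterministic.

We claim that for $e\in\partial\Omega$ and $t<r$, the rate $x_e(t)$ does not depend on $Z_{k,g}$. By (Loc), it can depend on $\tau_l$ only if $l$ is within graph distance $r$ of both ends of $e$. One end is in $\Omega$, so such an $l$ lies in $gQ_{4r}$ and is not in the shifted copy $gQ_r\zeta^{h_k}$. The other end is outside $\Omega$, so $l\notin gQ_r$. Since $Z_{k,g}$ affects $\tau$ only on these two boxes, the claim follows.

The sign $Z_{k,g}$ contributes $Z_{k,g}\sigma_k|Q_r|/r$ to $\xi(\Omega)$. Hence

$$\sum_{l\in\Omega}\chi(l)\sum_{t\in I}\rho_l(t)=Y-Z_{k,g}\,\frac{\sigma_k|Q_r||I|}{r},$$

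where $Y$ is independent of $Z_{k,g}$. The expected absolute value of the right side is at least $\sigma_k|Q_r||I|/r$. Sum over the disjoint sets $\Omega$ and use (9). □

A mismatch must either be paid for at once or be stored in a buffer. To measure the two possibilities, let

$$\ell(t)=\sum_l\big(i_l(t)+o_l(t)+|w_l(t)-\tau_l|\big),\qquad q(t)=\sum_lb_l(t).$$

For the $k$th *epoch* $I_k=\{t:r_k/2\le t<r_k\}$, put

$$E_k=\mathbb E\sum_{t\in I_k}\big(\ell(t)+\beta q(t)\big).$$

**Lemma 4.3 (Cost of an epoch):** *If $\sigma_k\ge4B/\nu$, or if $r_k\ge4\max(1,1/\beta)$, then every decentralized policy has $E_k\ge\nu L\sigma_k/4$.*

*Proof:* Write $r=r_k$. By (1), for $r/2\le t_1<t_2\le r$,

$$\sum_l\Big|\sum_{t_1\le t<t_2}\rho_l(t)\Big|\le\sum_{t\in I_k}\ell(t)+\sum_l|b_l(t_2)-b_l(t_1)|.$$

In the first case, take $t_1=r/2$ and $t_2=r$. The last sum is at most $LB$, so Lemma 4.2 gives $E_k\ge L(\nu\sigma_k/2-B)\ge\nu L\sigma_k/4$.

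In the second case, take $t_2=t_1+r/4$ and bound the last sum by $q(t_1)+q(t_2)$. Averaging over $r/2\le t_1<3r/4$ and using Lemma 4.2, we get

$$\frac{\nu L\sigma_k}4\le\mathbb E\sum_{t\in I_k}\Big(\ell(t)+\frac4rq(t)\Big)\le E_k .\qquad\square$$

We can now prove the main result.

**Theorem 4.1:** *There is an absolute constant $\delta_0>0$ such that, for $d\ge9$ and under (H) or (C),*

$$\delta_0\Phi-1\le\Pi_d(\alpha,\beta,B)\le C_d\Phi .$$

*The lower bound holds on a network with $O(T^6)$ links, routes of at most two links, and initially empty buffers.*

*Proof:* The upper bound is Theorem 3.1. For the lower bound, we first use the piecewise linear utilities. Substitute (1) into (10) and add (2). By (3), the discounted sum of the increments of each $b_l$ is at most $B\le1$. Also $\sum\alpha^tq(t+1)\ge\sum\alpha^tq(t)$, because $q(0)=0$. Since $J^*\ge U^*T$, it follows that

$$J^*-J_\pi\ge\frac12\sum_{t\ge0}\alpha^t\big(\ell(t)+\beta q(t)\big)-\frac L2 .$$

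Suppose $T\ge2$ and take $K=\lfloor\log_2T\rfloor$. Then $L=O(T^6)$, and $\alpha^t\ge(1-1/T)^T\ge1/4$ in every epoch. Give $N$ of the scales the amplitude $\sigma_0/\sqrt N$ and the others amplitude zero. If Lemma 4.3 applies to these $N$ scales, then

$$\frac{\mathbb E(J^*-J_\pi)}L\ge\frac{\nu\sigma_0}{32}\sqrt N-\frac12.\tag{11}$$

The first condition of that lemma allows

$$N_1=\min\big\{K,\ \lfloor(\nu\sigma_0/(4B))^2\rfloor\big\}$$

scales. The second allows $N_2\ge\log_2(\min(1,\beta)T)-3$ scales. Take $N=\max(N_1,N_2)$, and set $N=0$ if $T<2$. When $N=0$, (11) holds trivially for the network with $K=1$. For an absolute constant $C$,

$$\Phi^2\le\min\{\log(2+T),B^{-2}\}+\log\big(2+\min(1,\beta)T\big)\le C(N+1).$$

So the right side of (11) is at least $\delta_0\Phi-3/4$, where $\delta_0=\nu\sigma_0/(32\sqrt C)$.

It remains to make the utilities admissible. Extend each to the real line by its formula, mollify it, and take a convex combination with $x-x^2/2$. This can be done by a fixed rule that changes each utility by at most $1/(72T)$ on $[0,1]$. A decentralized policy for the new utilities is also one for the old utilities, since each source can apply the rule itself. As $S\le9L$, each of $J^*$ and $J_\pi$ changes by at most $L/8$.

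Thus every decentralized policy loses at least $(\delta_0\Phi-1)L$ on average over the signs, and hence for some choice of signs. □

## V. Implications of the Bounds

*Heavy penalties.* Under (H) we have $\beta\ge1$, so for fixed $d\ge9$,

$$\Pi_d=\Theta\Big(\sqrt{\log\tfrac1{1-\alpha}}\Big)\qquad(\alpha\to1).$$

Thus no decentralized policy has bounded worst-case loss per link under the criterion of [1]. Policy A attains the best order without knowing $\alpha$, $\beta$ or $B$.

*The value of buffers.* Under (C), buffers of a fixed size reduce the price to order $\sqrt{\log(2+\beta T)}$, up to an additive constant. They remove the cost of the time scales shorter than $1/\beta$. Buffers of size $O(1/\sqrt{\log T})$ do not improve the order at all, however small $\beta$ is. As $T\to\infty$, the price stays bounded exactly when both $\beta T$ and $1/B$ do.

*The algorithm of [1].* That algorithm uses the price update $p(t+1)=(p(t)+\gamma(b(t)+y(t)-c))^+$, and each source maximizes its utility less its payment. Its loss can be of order $T$.

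To see this, take one link and one source, with $c=B=1/2$, $M=1$, $\beta\ge2$, $b(0)=p(0)=0$ and $U'(x)=\frac23-\frac x{6T}$. The step size condition of [3] quoted in [1] becomes $\gamma<1/(3T)$. Under it, $p(t)\le1/3$ and $x(t)=1$ for all $t\le T$. By (2), $\omega(t)\ge(x(t)-c)^+$. So each of these slots loses at least $\frac12-\frac13$ against $U^*$, and no slot gains. The total loss is at least $\frac16(1-e^{-1})T\ge T/10$.

*Which errors can be forced.* Lemma 3.2 shows that no instance can force an error of order $1/t$ per link at all times. The construction shows that, up to constants, this lemma is the only restriction.

**Corollary 5.1:** *Let $\varepsilon_1\ge\dots\ge\varepsilon_m>0$ satisfy $\sum_tt\varepsilon_t^2\le(\nu\sigma_0/16)^2$. There is a network with $d=9$ and random admissible utilities on which every decentralized policy that keeps $Rx(t)\le c$ satisfies*

$$\mathbb E[U^*-U(x(t))]\ge\varepsilon_tL\qquad(1\le t\le m).$$

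*Conversely, if such a network exists for a positive sequence $(\varepsilon_t)$, then $\sum_tt\varepsilon_t^2$ is bounded by an absolute constant.*

*Proof:* Let $K$ be the largest $k$ with $r_k/2\le m$, and take $\sigma_k=4r_k\varepsilon_{r_k/2}/\nu$. By monotonicity,

$$r_k^2\varepsilon_{r_k/2}^2\le16\sum_{r_k/4<t\le r_k/2}t\varepsilon_t^2,$$

so (8) holds. When $y\le c$, (10) gives $U^*-U(x)\ge\frac12\sum_l|\rho_l|$. For $t\in I_k$, Lemma 4.2 with $I=\{t\}$ then gives an expected error of at least $2\varepsilon_tL$. Smoothing each utility to within $\varepsilon_m/18$ changes this by at most $\varepsilon_mL$. The converse follows from Lemma 3.2 and Jensen's inequality. □

## VI. Conclusions and Future Research

For networks of bounded degree with utilities of bounded slope and unprofitable overflow, we have determined, up to constants, what decentralization costs under a discounted flow control criterion. The square root has the same origin in both bounds. Each of about $\log T$ time scales can carry its own imbalance. The network limits the sum of the squares of these imbalances, while a decentralized policy pays for their sum.

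Our constants are far from practical, and we have not optimized the dependence on $d$. The hard utilities become nearly piecewise linear as $T$ grows, so the lower bound does not cover a fixed class of strongly concave utilities. It would be useful to know the price as a function of curvature, and for restricted topologies such as trees and planar networks. Finally, Policy A exchanges a few real numbers per slot. We do not know whether the same order can be reached with one-bit marks of the kind used by REM.
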